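# Hiding Unknown Control Authority Degradation under Latency: A Sharp Limit for Diffusive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how well an abrupt, unknown degradation of control authority can be hidden from a protected output when inputs are bounded and exact measurements arrive with a small latency $h$. We treat stable linear evolution equations whose gain decays at a stretched-exponential or similar rate, equally in all input directions. The degradation may be a Lipschitz or multi-mode affine map, provided that the command stays strictly inside the convex hull of the remaining inputs. Among controllers that follow the command while the actuator is healthy, the least output deviation $\delta_h$ obeys
$$\frac h\pi\int_{\mathbb R}\log^+\frac{\|G(i\omega)\|}{\delta_h}\,d\omega\longrightarrow\kappa\qquad(h\to0).$$
Here, $G$ is the transfer function. The constant $\kappa$ does not depend on the plant, and solves a spectral gap problem in the plane. One controller family attains this limit for all such faults without knowing them, and revealing the fault after one latency does not improve it. For a heat equation motivated by electrosurgery, we obtain $\delta_h=\exp(-(b+o(1))h^{-1/3})$ and identify $b$, whereas exact inversion of the fault leaves a deviation of order $h$.

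## I. Introduction

A safety-critical system must remain within its constraints both while an actuator fault is being discovered and afterwards [1]. Fault hiding [2] places a reconfiguration block between the nominal controller and the actuator, so that the degraded plant imitates the healthy one. No such block can react before the first evidence of the fault reaches it. A designer therefore needs to know how much deviation is unavoidable, and how much latency a given safety margin can tolerate.

El-Kebir *et al.* [3] model a fault by an unknown *control authority degradation map* (CDM) acting on the input. They reconstruct multi-mode affine and Lipschitz CDMs from exact state and velocity data, and leave bounds on the trajectory deviation as the next step. Harirchi *et al.* [4] bound detection and isolation delays, for a known list of fault models. Bouvier and Ornik [5] quantify the loss of actuators by the increase in reach time. Dong *et al.* [6] give sufficient conditions for a particular feedback to retain tracking bounds under reduced effectiveness and input limits. These works do not determine the best deviation over all controllers.

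Limits on disturbance attenuation are classically expressed through Bode's logarithmic integral [7], [8], which also governs noise shaping [9]. That integral contains no amplitude constraint. Under amplitude constraints, Güntürk [10] and Deift *et al.* [11] obtained exponentially accurate one-bit quantizers by feeding back a filtered error, and we borrow this loop structure. A cube-root exponent like ours occurs in trace reconstruction [12], [13], through bounds for power series with bounded coefficients on short arcs [14]. Bounded functions with a spectral gap were studied by Logan [15]. To our knowledge, neither the order nor the constant of the optimal fault-hiding error was previously known for diffusive plants.

In the present work, we find both. As the safety margin $\delta$ tends to zero, the longest tolerable latency is
$$h\sim\frac{\kappa(p,K)}{\mathcal A(\delta)},\qquad \mathcal A(\delta):=\frac1\pi\int_{\mathbb R}\log^+\frac{\|G(i\omega)\|}{\delta}\,d\omega. \tag{1}$$
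The plant enters only through $\mathcal A$. The fault enters only through the input error $p$ that it first causes and the set $K$ of corrections that it leaves available. We construct *one controller family that attains (1) for every admissible fault*, and we prove a *matching converse that includes nonlinear controllers*. We also express $\kappa$ through Slepian's concentration eigenvalue [16] when the reserve is limited in one direction only, as for a powerful heater that cannot cool.

Our results are asymptotic and concern a single fault. As in [3], measurements are exact and there are no disturbances. The plant must satisfy Assumption 1, which excludes finite-dimensional systems. The converse applies to controllers that follow the command, and meet the margin, when no fault occurs. For affine CDMs, constant commands and an injective static gain, we show that it holds for all controllers in the worst case over the fault time.

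## II. Preliminaries

### A. Notation

We write $\mathcal B_\gamma$ for the closed ball of radius $\gamma$ about the origin of $\mathbb R^m$, and $\mathbb D$ for the closed unit disc of $\mathbb R^2$. Compact convex sets carry the Hausdorff distance. Signals vanish at negative times, $*$ is convolution, and $\iota$ is the unit point mass at $0$. We set $\|f\|_*:=\|f\|_1+\|f\|_\infty$ and $\mathcal A(0):=\infty$. The symbol $\lesssim$ hides a constant independent of $h$. A function is *rapidly decreasing* if its product with every polynomial is bounded.

The Fourier transform on the plane is $\hat F(\boldsymbol\xi)=\int F(\mathbf x)\exp(-i\mathbf x\cdot\boldsymbol\xi)\,d\mathbf x$, extended to distributions. Its support is the *spectrum* of $F$. We say that $F$ has *gap* $c$ if $\hat F$ vanishes on the open disc of radius $2\sqrt c$.

**Definition 1 (Hiding Index).** Let $K\subset\mathbb R^m$ be compact and convex, with $0\in\operatorname{int}K$ and $p\in K$. The *hiding index* $\kappa(p,K)$ is the supremum of all $c$ for which some measurable $F:\mathbb R^2\to K$ has gap $c$ and equals $p$ on $\mathbb D$.

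Averaging over rotations, we may take $F$ radial. Theorem 2 shows that $0<\kappa<\infty$ for $p\ne0$, and clearly $\kappa(0,K)=\infty$.

### B. Problem Formulation

Consider the known system
$$\dot x=Ax+Bw,\qquad y=Cx, \tag{2}$$
where $x$ and $y$ lie in Hilbert spaces, $w\in\mathbb R^m$, and $B$ is injective. Let $k(t)=C\exp(tA)B$ be the impulse response, with Laplace transform $G$.

**Assumption 1.** There are $\lambda>0$ and an increasing concave bijection $\psi$ of $[0,\infty)$ such that:

i. $\int_0^\infty\exp(\lambda t)\|k(t)\|\,dt<\infty$;

ii. $\int_0^\infty\psi(\omega)(1+\omega^2)^{-1}d\omega<\infty$, and $\psi^{-1}(2\ell)\le M_\psi\psi^{-1}(\ell)$ for some $M_\psi$ and all $\ell\ge1$;

iii. $-\log\|G(\sigma+i\omega)w\|/\psi(|\omega|)\to1$ as $|\omega|\to\infty$, uniformly over $|\sigma|\le\lambda$ and unit vectors $w\in\mathbb C^m$.

The main examples are multiples of $\psi(\omega)=\omega^\alpha$ with $0<\alpha<1$. Diffusion gives $\alpha=1/2$.

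The nominal output is produced by $w=v$, where $v$ is the *command*. The controller applies $u(t)\in U$, with $U\subset\mathbb R^m$ compact. In the *healthy run*, $w=u$ at all times. In the *faulty run*, $w=u$ before an unknown time $t_0\ge 0$ and $w=Pu$ afterwards, for an unknown CDM $P$. In either run, the output differs from the nominal output by $k*e$, where $e:=w-v$.

Fix a dense sequence $u_1,u_2,\dots$ in $U$.

**Assumption 2.** The scenario $(v,P,t_0)$ satisfies the following:

i. $P:U\to\mathbb R^m$ is bounded, Borel and not the identity, and the pairs $(u_l,Pu_l)$ are dense in its graph;

ii. $\|Pu-Pv(t_0)\|\le M_P\|u-v(t_0)\|$ on $U$, for some $M_P$;

iii. $v$ is Lipschitz and stays in a compact subset of $\operatorname{int}U$, and for $t\ge t_0$ it stays in a compact subset of $\operatorname{int}\operatorname{conv}P(U)$.

Conditions i and ii hold for every Lipschitz CDM other than the identity. They also hold for the possibly discontinuous $N$-mode affine CDMs of [3], if the affected sets are disjoint convex bodies and $v(t_0)$ is not on their boundaries. None of the constants is known to the controller. We put
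$$p:=Pv(t_0)-v(t_0),\qquad K:=\overline{\operatorname{conv}}\,P(U)-v(t_0).$$

The state and its velocity are measured exactly, with latency $h$. As $B$ is injective, this amounts to observing $w$. A *controller* is thus a deterministic rule that produces a measurable input $u(t)$ from $v$ up to time $t$ and $w$ up to time $t-h$. A *scheme* is a family of controllers indexed by $h$. It is *transparent* if, in the healthy run,
$$\sup_{t\ge0}\frac1h\int_t^{t+h}\|u-v\|\longrightarrow0\qquad(h\to0).$$
This permits sparse probing. The *deviation* $\delta_h$ of a scheme is the larger of the two values of $\|k*e\|_\infty$ in the healthy and faulty runs.

**Problem 1 (Optimal Fault Hiding).** Find the fastest decay of $\delta_h$ that a transparent scheme can achieve, and attain it without knowledge of $P$ or $t_0$.

## III. Hiding Control Authority Degradation Maps

We first fix the scales of the problem. Let
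$$I(L):=\frac1\pi\int_{\mathbb R}(L-\psi(|\omega|))_+\,d\omega=\frac2\pi\int_0^L\psi^{-1}(\ell)\,d\ell .$$
Assumption 1.ii gives $1\le LI'(L)/I(L)\le2M_\psi$ for $L\ge2$. Together with Assumption 1.iii and $I(L)/L\to\infty$, this yields $\mathcal A(\exp(-L))\sim I(L)$. For $c>0$, define $L_c=L_c(h)$ by $hI(L_c)=c$. Along any sequence $h\to0$, we then have
$$\delta_h\lesssim\exp(-(1-o(1))L_c)\ \Longrightarrow\ \liminf h\mathcal A(\delta_h)\ge c, \tag{3}$$
$$\liminf h\mathcal A(\delta_h)>c\ \Longrightarrow\ \delta_h\lesssim\exp(-(1+\varepsilon)L_c)\ \text{ for some }\varepsilon>0. \tag{4}$$

*In the lemmas and proofs of this section, time is measured in units of $h$.* The latency is then $1$, the impulse response is $k_h(t)=hk(ht)$, and its transform is $G_h(s)=G(s/h)$. Put $\psi_h(\omega):=\psi(|\omega|/h)$ and $\eta:=\lambda h$.

By analyticity, $G(s)$ fails to be injective only at isolated points. Decreasing $\lambda$, we may suppose that none lies on $\operatorname{Re}s=\lambda$. For each $\varepsilon>0$,
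$$\|G_h(s)\|\lesssim\exp(-(1-\varepsilon)\psi_h(\operatorname{Im}s))\qquad(|\operatorname{Re}s|\le\eta), \tag{5}$$
$$\|G_h(\eta+i\omega)w\|\gtrsim\exp(-(1+\varepsilon)\psi_h(\omega))\|w\|\qquad(\omega\in\mathbb R). \tag{6}$$

The attenuation that the controller must add to that of the plant is $D_h:=(L_c-\psi_h)_+$. It has integral $\pi c$, and is supported on $|\omega|\le\Omega$, where $\Omega:=h\psi^{-1}(L_c)\asymp1/L_c$. Since $I$ grows polynomially, there is an integer $J\ge2$ with
$$1/\eta\lesssim\Omega^{-J}\asymp L_c^{J}. \tag{7}$$
We use the outer function
$$O_h(s):=\exp\Big(-\frac1\pi\int\frac{D_h(\omega)}{s-i\omega}\,d\omega\Big).$$
On $\operatorname{Re}s>0$, the function $-\log|O_h|$ is the Poisson integral of $D_h$, so $\exp(-L_c)\le|O_h|\le1$. Since $\Omega\to0$,
$$O_h(s)\to\exp(-c/s)\quad\text{locally uniformly on }\mathbb C\setminus\{0\}. \tag{8}$$
This limit retains only the area $c$, which is why the plant and the fault separate in (1).

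The plane enters through the Bessel identity
$$\int_0^\infty\exp(-\sigma\zeta)J_0(2\sqrt{\sigma t})\,d\sigma=\frac{\exp(-t/\zeta)}{\zeta}\qquad(\operatorname{Re}\zeta>0), \tag{9}$$
which follows by termwise integration. For a finite measure $\nu$ on $[0,\infty)$, put $\mathcal H\nu(\sigma):=\int J_0(2\sqrt{\sigma t})\,d\nu(t)$. The *lift* of a function $f$ on $[0,\infty)$ is $\mathbf x\mapsto f(|\mathbf x|^2)$. For integrable $f$, the lift has Fourier transform $\pi\mathcal Hf(|\boldsymbol\xi|^2/4)$.

We call a scalar or $\mathbb R^m$-valued measure $\nu$ a *$c$-profile* if all its absolute moments are finite and $\mathcal H\nu=0$ on $[0,c]$. A rapidly decreasing function is thus a $c$-profile exactly when its lift has gap $c$.

**Lemma 1.** Let $c>0$.

(a) For each $R>0$, there is $M$ such that every bounded radial $g$ on $R\mathbb D$ has a rapidly decreasing radial extension with gap $c$ and supremum at most $M\|g\|_\infty$.

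(b) There is a scalar $c$-profile $S=\iota-H$, where $H$ is a rapidly decreasing function vanishing on $[0,1]$.

(c) If $c<\kappa(p,K)$, there are $\theta>0$ and a rapidly decreasing $c$-profile that equals $p$ on $[0,1]$ and lies in $(1-\theta)K$ afterwards.

*Proof.* (a) Take a radial Schwartz function $\Psi$ with compact spectrum, $0\le\hat\Psi\le1$, and $\hat\Psi=1$ on the disc of radius $2\sqrt c$. Extend functions on $R\mathbb D$ by zero. The operator $Tf:=(\Psi*f)|_{R\mathbb D}$ is compact on $L^\infty(R\mathbb D)$.

If $Tf=f$, then $\int(1-\hat\Psi)|\hat f|^2=0$. The entire function $\hat f$ then vanishes on an open subset of $\mathbb R^2$, so $f=0$. By the Fredholm alternative, $f-Tf=g$ has a unique solution, which is radial and satisfies $\|f\|_\infty\lesssim\|g\|_\infty$. The required extension is $f-\Psi*f$.

(b) Let $F$ extend $\Psi|_{\mathbb D}$ as in (a), and let $H$ have lift $\pi(\Psi-F)$. Then $H=0$ on $[0,1]$, and $\mathcal HH=1=\mathcal H\iota$ on $[0,c]$.

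(c) Dilating a radial function from Definition 1, we obtain $R>1$ and a $K$-valued radial $F$ that equals $p$ on $R\mathbb D$ and has gap larger than $c$.

Let $V$ be the square of the Fourier transform of a smooth, compactly supported radial probability density. Then $0\le V<1$ away from the origin, $V$ tends to zero at infinity, and $1-V(\mathbf x)$ is asymptotic to a positive multiple of $|\mathbf x|^2$ at the origin. Set
$$\chi(\mathbf x):=1-(1-V(\varepsilon\mathbf x))^n,\qquad\theta:=\max_{\mathbb D}(1-\chi),\qquad\theta':=\inf_{|\mathbf x|>R}(1-\chi).$$
For fixed $n$ and $\varepsilon\to0$, we have $\theta\to0$ and $\theta'/\theta\to R^{2n}$. The spectrum of the Schwartz function $\chi$ shrinks to the origin, so $\chi F$ has gap $c$ for small $\varepsilon$.

Using (a), extend the function equal to $(1-\chi)p$ on $\mathbb D$ and to $-\theta p$ on $R\mathbb D\setminus\mathbb D$. The extension $g$ takes values in $M'\theta K$, with $M'$ independent of $n$ and $\varepsilon$. The function $\chi F+g$ has gap $c$ and equals $p$ on $\mathbb D$. On the annulus it equals $(\chi-\theta)p$, which lies in $(1-\theta)K$ for small $\varepsilon$. Elsewhere it lies in $(1-\theta'+M'\theta)K$. It remains to choose $n$ with $R^{2n}>M'+1$, and then $\varepsilon$ small. ∎

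We now show that a small change makes any profile almost invisible at the output. The change can begin after the latency has elapsed.

**Lemma 2.** For every $c$-profile $\nu$, there are functions $g_h$ vanishing on $[0,1]$ such that $\|g_h\|_*\to0$ and $\nu_h:=\nu+g_h$ satisfies
$$\|k_h*\nu_h\|_*\le\exp(-(1-o(1))L_c). \tag{10}$$

*Proof.* Let $N$ be the Laplace transform of $\nu$, let $\|\nu\|$ be its total variation, and put $Q(s):=\exp(c/s)N(s)$. By (9),
$$sN(s)=\int_c^\infty\exp(-\sigma/s)\mathcal H\nu(\sigma)\,d\sigma\qquad(s>0).$$
Hence $\|Q\|\le\|\nu\|$ on the positive real axis. The same bound is immediate on the imaginary axis. Since $\|Q(1/\zeta)\|\le\|\nu\|\exp(c|\zeta|)$, the Phragmén–Lindelöf principle in each quadrant bounds $Q$ on the right half-plane.

Differentiating $\mathcal H\nu$ at $0$ shows that all moments of $\nu$ vanish. Thus $N(i\omega)$ vanishes to infinite order at $0$. With primes denoting derivatives along the imaginary axis,
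$$\|Q(i\omega)\|+\|Q'(i\omega)\|\lesssim\min(1,|\omega|^J). \tag{11}$$
We shall use the fact that $\|f\|_*$ is bounded by a constant times the sum of the $L^1$ and Sobolev $H^1$ norms of the Fourier transform of $f$.

Put $W_h(s):=O_h(s+2\eta)$ and
$$Z_h(s):=Q(s)\big(W_h(s)-\exp(-c/s)\big).$$
Because $\int D_h=\pi c$, we have $\log W_h(s)+c/s=O(|s|^{-2})$ for $|s|\ge1$, uniformly in small $h$. Thus $\|Z_h(s)\|\lesssim(1+|s|^2)^{-1}$ on the right half-plane. By the Paley–Wiener theorem, $Z_h$ is the transform of a real function $g_h^0$ on $[0,\infty)$.

For $|\omega|\ge2\Omega$, differentiation gives $|W_h'(i\omega)|\le4c/\omega^2$. For $|\omega|<2\Omega$, Cauchy's estimate and (7) give $|W_h'(i\omega)|\le1/\eta\lesssim|\omega|^{-J}$. By (11), both $Z_h$ and $Z_h'$ are therefore $O((1+\omega^2)^{-1})$ on the axis. They tend to zero pointwise by (8), so dominated convergence gives $\|g_h^0\|_*\to0$.

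The transform of $k_h*(\nu+g_h^0)$ is $G_hW_hQ$. Concavity of $\psi$ gives $|D_h(\omega)-D_h(\omega')|\le\psi_h(\omega-\omega')$. For $|\operatorname{Re}s|\le\eta$, the Poisson formula then yields
$$-\log|W_h(s)|\ge D_h(\operatorname{Im}s)-\frac1\pi\int\frac{\psi(3\lambda|\sigma|)}{1+\sigma^2}\,d\sigma .$$
The last integral is finite. Using (5) and $D_h\ge(1-2\varepsilon)(L_c-\psi_h)$, where $0<\varepsilon<1/2$, we find on this strip that
$$\|G_h(s)W_h(s)\|\lesssim\exp\big(-(1-2\varepsilon)L_c-\varepsilon\psi_h(\operatorname{Im}s)\big).$$
By Cauchy's estimate, the derivative on the axis obeys the same bound times $1/\eta$. This factor is polynomial in $L_c$ by (7). Moreover, $\exp(-\varepsilon\psi)$ is integrable, since $\psi^{-1}$ grows polynomially. As $\varepsilon$ is arbitrary, (11) shows that $\nu+g_h^0$ satisfies (10).

It remains to restore the values on $[0,1]$. Apply the construction so far to the profile $S$ of Lemma 1(b), obtaining a measure $S_h^0$. On $L^\infty[0,1]$, convolution with $S_h^0$ is the identity plus an operator of norm $o(1)$. Hence there is $f_h$, supported on $[0,1]$, with $S_h^0*f_h=-g_h^0$ on $[0,1]$ and $\|f_h\|_\infty\to0$. The function $g_h:=g_h^0+S_h^0*f_h$ has all the stated properties. ∎

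The next lemma shows that the gap is also necessary.

**Lemma 3.** Along a sequence $h\to0$, let $e_h:[0,\infty)\to\mathbb R^m$ be uniformly bounded and converge weak-$*$ to $e$. Suppose that $\|k_h*e_h\|_\infty\lesssim\delta_h$ and $\liminf h\mathcal A(\delta_h)>c$. Then the lift of $e$ has gap $c$.

*Proof.* Let $E_h$ and $E$ be the Laplace transforms of $e_h$ and $e$. We have $\|E_h(s)\|\lesssim1/\operatorname{Re}s$ and $\|G_h(s)E_h(s)\|\lesssim\delta_h/\operatorname{Re}s$. By (4) and (6),
$$\|E_h(\eta+i\omega)\|\lesssim\eta^{-1}\exp(-D_h(\omega)).$$
For each $h$, the quotient $Y_h(s):=E_h(\eta+s)/O_h(s)$ is bounded on the right half-plane. The maximum principle therefore gives $\|Y_h\|\lesssim1/\eta$ there.

We next make this bound uniform in $h$. Let $s=1/\zeta$ with $\operatorname{Re}\zeta=1$, so that $\operatorname{Re}s=|s|^2$. If $|s|\le2\Omega$, then $1/\eta\lesssim|\zeta|^J$ by (7). If $|s|>2\Omega$, the Poisson formula gives
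$$-\log|O_h(s)|\le4c\operatorname{Re}s/|s|^2=4c,$$
so $\|Y_h(s)\|\lesssim|\zeta|^2$. In both cases, $\|\zeta^{-J}Y_h(1/\zeta)\|\lesssim1$. The maximum principle extends this to $\operatorname{Re}\zeta\ge1$. Letting $h\to0$ and using (8), we obtain
$$\|E(1/\zeta)\|\lesssim|\zeta|^J\exp(-c\operatorname{Re}\zeta)\qquad(\operatorname{Re}\zeta\ge1). \tag{12}$$

The lift of $e$ is radial, so it suffices to test its Fourier transform against radial test functions supported in the open disc of radius $2\sqrt c$. A smooth even function is a smooth function of the square of its argument [17]. Each such test function is therefore $\chi(|\boldsymbol\xi|^2/4)$, with $\chi\in C_c^\infty(-\infty,c')$ for some $c'<c$. We must show that $\int e\,\mathcal H\chi=0$.

Put $X(\zeta):=\int\chi(\sigma)\exp(\sigma\zeta)\,d\sigma$. For every $n$, we have $|X(\zeta)|\lesssim|\zeta|^{-n}\exp(c'\operatorname{Re}\zeta)$ on $\operatorname{Re}\zeta\ge1$. Fourier inversion, (9) and Fubini's theorem give, for every $R\ge1$,
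$$\int_0^\infty e(t)\mathcal H\chi(t)\,dt=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=R}X(\zeta)E(1/\zeta)\frac{d\zeta}\zeta .$$
By (12), the right side is $O(\exp(-(c-c')R))$. Letting $R\to\infty$ completes the proof. ∎

We can now state the main result.

**Theorem 1 (Optimal Hiding of Unknown CDMs).** Let Assumption 1 hold, and let the integers $N_h$ tend to infinity, however slowly, as $h\to0$.

(a) There is one transparent scheme, updating its input only $N_h$ times per latency, such that every scenario satisfying Assumption 2 has
$$\lim_{h\to0}h\mathcal A(\delta_h)=\kappa(p,K).$$

(b) In every such scenario, every transparent scheme has $\limsup h\mathcal A(\delta_h)\le\kappa(p,K)$. This holds even if the scheme knows all of $v$ in advance, switches arbitrarily fast, and is told $P$ and $t_0$ one latency after the fault.

*Proof of (b).* Suppose that $\liminf h\mathcal A(\delta_h)>c$ along a sequence. Let $e_h(t)$ be the faulty input error minus the healthy input error, both at time $t_0+t$. The runs agree before $t_0$, so $e_h$ is supported on $[0,\infty)$ and $\|k_h*e_h\|_\infty\le2\delta_h$. Pass to a weak-$*$ limit $e$.

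On bounded intervals, the shifted healthy error tends to zero in $L^1$, and $v(t_0+t)\to v(t_0)$ uniformly. Since $K$ is closed and convex, $e$ takes values in $K$. During the first unit of time, both runs apply the same input, which tends to $v(t_0)$ in $L^1$. Assumption 2.ii then gives $e=p$ on $[0,1]$. By Lemma 3, the lift of $e$ has gap $c$, so $c\le\kappa(p,K)$.

*Proof of (a).* We construct a scheme for each integer *level* $j$, and then let the level grow slowly.

*Step 1: Templates.* For each rational $c>0$, use Lemma 1(a) to fix a scalar, rapidly decreasing $c$-profile $\phi_c$ equal to $1$ on $[0,1]$. Given a pair $(p,K)$ with $\kappa(p,K)>c$, subtract $p\phi_c$ from the profile of Lemma 1(c). This gives a $c$-profile $f$ vanishing on $[0,1]$. There are $\gamma>0$ and an open neighborhood $\mathcal N$ of $(p,K)$ such that
$$p'\phi_c(t)+f(t)+\mathcal B_{4\gamma}\subseteq K'\qquad\text{for all }t>1,\ (p',K')\in\mathcal N. \tag{13}$$
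The space of pairs is separable and metric, so countably many of these neighborhoods cover $\{\kappa>c\}$. Enumerate the resulting *templates*, over all rational $c$, as $(c_i,f_i,\gamma_i,\mathcal N_i)$.

*Step 2: The controller of level $j$.* Apply Lemma 2 to the profile $S$ with $c=j$. We obtain $S_h=\iota-H_h$, where $H_h=0$ on $[0,1]$ and $H_h\to H$ in $L^1$. Given a planned error $e^\star$, initially zero, define a residual $r$ and a correction $\beta$ by
$$r:=e-e^\star+\beta,\qquad\beta:=H_h*r.$$
These definitions give
$$e=e^\star+S_h*r. \tag{14}$$
The value $\beta(t)$ depends only on $r$ up to time $t-1$, so it is available at time $t$.

Inputs are held on intervals of length $\Delta:=1/N_h$. Let $n:=\lfloor N_h^{1/3}\rfloor$, and group the intervals into *rounds* of $n^2$ intervals. A round lasts at most $1/n$.

At first, the controller *monitors*. It applies the probes $u_1,\dots,u_n$ on the first $n$ intervals of each round. On every other interval it applies $v-\beta$, sampled at the start of the interval, or $v$ if that value is outside $U$.

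Consider the first round in which $w\ne u$. Let $t_1-1$ be the end of the following round, whose data have arrived by time $t_1$. From these data, the controller takes $\hat p$ to be the last value of $e$, and sets
$$\hat K:=\operatorname{conv}\{Pu_1,\dots,Pu_n\}-v(t_1).$$
Among the templates $i\le j$ with $(\hat p,\hat K)\in\mathcal N_i$, it selects one with the largest $c_i$. If there is none, it holds its input. Otherwise, with the modified profiles of Lemma 2, it sets
$$e^\star(t_1-1+t):=\hat p\,(\phi_{c_i})_h(t)+(f_i)_h(t)\qquad(t\ge0).$$
This choice is causal, since it does not affect $\beta$ before $t_1$.

From $t_1$ on, the controller *hides* the fault. At the start of each interval, it applies a probe $u_l$, $l\le n$, that minimizes $\langle Z,Pu_l\rangle$, where $Z(t):=\int_{t_1}^tr$. It knows $Z$ without delay, because it knows the values $Pu_l$.

*Step 3: The monitoring phase.* Say that a scenario has *size at most $j$* if:

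- $\sup_U\|Pu\|$, $M_P$ and the Lipschitz constant of $v$ in the original time unit are at most $j$;
- $Pu_l\ne u_l$ for some $l\le j$;
- $v(t)+\mathcal B_{1/j}$ lies in $U$ for all $t$, and in $\operatorname{conv}\{Pu_1,\dots,Pu_j\}$ for $t\ge t_0$.

In Steps 3 and 4, $j$ is fixed, $h\to0$, and all estimates are uniform over scenarios of size at most $j$. Once $n\ge j$, we have $t_0<t_1-1\le t_0+3/n$.

Call a family of signals *negligible* if it is uniformly bounded and its integrals over intervals of length at most $1$ tend to zero uniformly. Approximating $H$ in $L^1$ by step functions gives two facts. If $r$ is negligible, then $\|H_h*r\|_\infty\to0$. If $r$ is merely uniformly bounded, then $H_h*r$ varies by $o(1)$ over a hold interval.

Let $\gamma:=\min(1/(4j),\gamma_1,\dots,\gamma_j)$, and let $T\le\infty$ be the first time at which the continuous function $\|\beta\|$ reaches $\gamma$. Before $T$, the residual is uniformly bounded and $v-\beta\in U$.

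Consider $t<\min(T,t_1-1)$, in a hold interval that starts at $t'$. Outside the probes and $[t_0,t_1-1]$,
$$r(t)=v(t')-v(t)+\beta(t)-\beta(t')=o(1).$$
The excluded times occupy $O(1/n)$ of each unit interval. Thus $r$ is negligible on this range, and $\beta=o(1)$ up to time $\min(T,t_1)$. It follows that $T>t_1$.

In the healthy run, the same argument applies for all time. It proves transparency, and (14), (10) and (3) show that the healthy deviation satisfies $h\mathcal A\ge j-o(1)$.

In the faulty run, $u=v(t_0)+o(1)$ on $[t_0,t_1]$ outside the probes. There $e=p+o(1)$, and in particular $\hat p=p+o(1)$. Suppose that a template $i$ is selected. Since $e^\star=\hat p$ on $[t_1-1,t_1]$, the residual is negligible up to $t_1$.

*Step 4: The hiding phase.* For small $h$, we claim that
$$v(t)+e^\star(t)+\mathcal B_{2\gamma}\subseteq\operatorname{conv}\{Pu_1,\dots,Pu_n\}\qquad(t>t_1). \tag{15}$$
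By Lemma 2, $e^\star(t_1-1+\cdot)$ differs uniformly by $o(1)$ from $\hat p\phi_{c_i}+f_i$. The latter has norm at most $\gamma$ after a time that depends only on $j$. Until that time, $v=v(t_1)+o(1)$, and (15) follows from (13). Afterwards, it follows from the margin $1/j\ge4\gamma$ of the command.

For $t_1<t<T$, we have $r=Pu_l-(v+e^\star-\beta)$. By (15), the ball of radius $\gamma$ about $v+e^\star-\beta$ lies in the convex hull of the values $Pu_l$. On a hold interval starting at $t'$, the selection rule therefore gives $\langle Z(t'),r(t)\rangle\le-\gamma\|Z(t')\|$. If $M$ bounds $\|r\|$, then
$$\|Z(t'+\Delta)\|^2\le\|Z(t')\|^2-2\gamma\Delta\|Z(t')\|+M^2\Delta^2$$
as long as $t'+\Delta\le T$. Hence $Z=O(\Delta)$, and $r$ is negligible on all of $[0,T)$. Thus $\beta=o(1)$, which forces $T=\infty$.

By (14),
$$\|k_h*e\|_\infty\le\|k_h*e^\star\|_\infty+M\|k_h*S_h\|_1 .$$
Lemma 2 and (3) now give
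$$h\mathcal A(\delta_h)\ge\min(j,c_i)-o(1). \tag{16}$$

*Step 5: One scheme for all scenarios.* Choose $h_j\downarrow0$ so that the following hold at level $j$ for all $h\le h_j$ and all scenarios of size at most $j$. Steps 3 and 4 apply, and the error term in (16), the transparency integral, $\|\hat p-p\|$ and $\|v(t_1)-v(t_0)\|$ are at most $1/j$. Use level $j$ for $h\in(h_{j+1},h_j]$.

A scenario satisfying Assumption 2 has size at most $j$ for all large $j$. The density of the pairs $(u_l,Pu_l)$ then gives $(\hat p,\hat K)\to(p,K)$. For any rational $0<c<\kappa(p,K)$, the pair $(p,K)$ lies in the neighborhood of a template with value $c$. That template is eventually available for selection, so (16) gives $\liminf h\mathcal A(\delta_h)\ge c$. Together with (b), this proves (a). ∎

The viability threshold (1) is now immediate.

**Corollary 1 (Tolerable Latency).** Under Assumptions 1 and 2, let $\delta\to0$ and $h\mathcal A(\delta)\to c\in(0,\infty)$. If $c<\kappa(p,K)$, then for small $\delta$ the scheme of Theorem 1 keeps the output within $\delta$ of the nominal output for all time, in both runs. If $c>\kappa(p,K)$, every transparent scheme fails to do so for small $\delta$.

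*Proof.* Apply Theorem 1, using that $\mathcal A$ is nonincreasing. ∎

One might hope to prepare for a fault by moving the healthy actuator vigorously. For affine CDMs, this brings no gain.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $v$ constant, $P$ affine and $G(0)$ injective. For any scheme, transparent or not, let $\bar\delta_h$ be the supremum of the deviation over $t_0\ge0$. Then $\limsup h\mathcal A(\bar\delta_h)\le\kappa(p,K)$. The scheme of Theorem 1 attains this bound.

*Proof.* Fix $h$. Let $e^{t_0}$ be the error for fault time $t_0$, and $e^\infty$ the healthy error. Average each of $e^{t_0}(t_0+\cdot)$ and $e^\infty(t_0+\cdot)$ over $t_0\in\{1/N,2/N,\dots,N\}$. Take weak-$*$ limits on $\mathbb R$ along a subsequence of factorials $N$, and call them $\bar e$ and $\bar e^\infty$. Both produce output deviations of at most $\bar\delta_h$.

The function $\bar e^\infty$ is invariant under rational shifts. It is therefore a constant $q_h$, with $\|G(0)q_h\|\le\bar\delta_h$. The function $\bar e$ equals $q_h$ at negative times and lies in $K$ at positive times. As $P$ is affine, $\bar e=P(v+q_h)-v$ on $[0,1]$.

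If $\liminf h\mathcal A(\bar\delta_h)>c>0$ along a sequence, then $q_h\to0$. Lemma 3, applied to a weak-$*$ convergent subsequence of $\bar e-q_h$, gives $c\le\kappa(p,K)$. Finally, for constant $v$ the estimates in Theorem 1(a) are uniform in $t_0$. ∎

We next evaluate the hiding index. Let $\Lambda(\tau)$ be the largest value of $\int_{\mathbb D}|f|^2/\int_{\mathbb R^2}|f|^2$ over nonzero $f\in L^2(\mathbb R^2)$ with spectrum in $\tau\mathbb D$. This is the top eigenvalue of Slepian's concentration problem [16]. It increases strictly and continuously from $0$ to $1$.

**Theorem 2 (Evaluating the Hiding Index).** Let $\rho:=\|p\|>0$ and $\gamma>0$, and define $\tau_*$ by $\Lambda(\tau_*)=\gamma/(\gamma+\rho)$.

(a) If $\mathcal B_\gamma\subseteq K$, then $\kappa(p,K)\ge\gamma/(\gamma+\rho)$.

(b) If $\langle q,p/\rho\rangle\ge-\gamma$ for all $q\in K$, then $\kappa(p,K)\le\tau_*^2$.

(c) For $m=1$, $\kappa(\rho,[-\gamma,\Gamma])\to\tau_*^2$ as $\Gamma\to\infty$.

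*Proof.* (a) Put $c=\gamma/(\gamma+\rho)$, and let $\hat\Psi$ be the indicator of the disc of radius $2\sqrt c$. Then $|\Psi|\le c/\pi$, so $\|\Psi*f\|_\infty\le c\|f\|_\infty$ for $f$ supported on $\mathbb D$. A Neumann series solves $f-\Psi*f=p$ on $\mathbb D$, with $\|f\|_\infty\le\rho/(1-c)$. The function $f-\Psi*f$ has gap $c$. Outside $\mathbb D$, its norm is at most $c\rho/(1-c)=\gamma$.

(b) Let $F$ be as in Definition 1, with gap $c>\tau^2$. Let $f$ attain $\Lambda(\tau)$, with $\|f\|_2=1$. The spectrum of $|f|^2$ lies strictly inside the gap, so
$$0=\int\langle F,p/\rho\rangle|f|^2\ge\rho\Lambda(\tau)-\gamma(1-\Lambda(\tau)).$$
Hence $\tau\le\tau_*$.

(c) The index is nondecreasing in $\Gamma$. Suppose that it is less than $\tau^2$ for all $\Gamma$. By (b), it suffices to show that $\tau\ge\tau_*$.

The $[-\gamma,\Gamma]$-valued functions equal to $\rho$ on $\mathbb D$ form a weak-$*$ compact convex set. It is disjoint from the weak-$*$ closed space of bounded functions with gap $\tau^2$. Hahn–Banach separation and rotational averaging give a real radial $\varphi_\Gamma$, with $\|\varphi_\Gamma\|_1=1$ and spectrum in $2\tau\mathbb D$, such that
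$$\rho\int_{\mathbb D}\varphi_\Gamma\ge\int_{\mathbb R^2\setminus\mathbb D}\big(\gamma\varphi_\Gamma^++\Gamma\varphi_\Gamma^-\big).$$
For $\Gamma\ge\gamma$, this implies $\int_{\mathbb D}|\varphi_\Gamma|\ge\gamma/(\gamma+\rho)$. The transforms $\hat\varphi_\Gamma$ are uniformly bounded and have a common compact support. A subsequence of $\varphi_\Gamma$, with $\Gamma\to\infty$, therefore converges locally uniformly to a nonzero integrable radial $\varphi$ with spectrum in $2\tau\mathbb D$. The limit is nonnegative outside $\mathbb D$. By Fatou's lemma and analyticity,
$$\rho\int_{\mathbb D}\varphi\ge\gamma\int_{\mathbb R^2\setminus\mathbb D}\varphi>0. \tag{17}$$

Write $\varphi(\mathbf x)=\Phi(|\mathbf x|^2)$, where $\Phi$ is entire and $|\Phi(t)|\lesssim\exp(2\tau\sqrt{|t|})$. The even entire function $\Phi(1+z^2)$ has exponential type at most $2\tau$, and is bounded and nonnegative on $\mathbb R$. By Akhiezer's factorization theorem [18, §7.5], any such function equals $|g(z)|^2$ on $\mathbb R$, for an entire $g$ of type at most $\tau$.

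Write the even and odd parts of $g$ as $g_0(1+z^2)$ and $zg_1(1+z^2)$. Averaging $|g(z)|^2$ and $|g(-z)|^2$ gives
$$\Phi(t)=|g_0(t)|^2+(t-1)|g_1(t)|^2$$
for $t\ge1$, and hence for all real $t$ by analyticity.

Thus $f(\mathbf x):=g_0(|\mathbf x|^2)$ satisfies $|f|^2\ge\varphi$ on $\mathbb D$ and $|f|^2\le\varphi$ outside it. The function $f$ is square integrable and extends to an entire function of exponential type at most $\tau$. By the Paley–Wiener theorem [19, Ch. III], its spectrum lies in $\tau\mathbb D$. Now (17) gives $f\ne0$ and $\Lambda(\tau)\ge\gamma/(\gamma+\rho)$, as required. ∎

*Remark 1.* Theorem 1 extends to $\dot x=Ax+f(Cx)+Bw$ when $C$ is bounded, $f$ is known, and $\ell:=\operatorname{Lip}(f)\int_0^\infty\|C\exp(tA)\|\,dt<1$. By variation of constants, the output deviation lies between $\|k*e\|_\infty/(1+\ell)$ and $\|k*e\|_\infty/(1-\ell)$. Constant factors do not change the limit of $h\mathcal A(\delta_h)$.

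## IV. Application

We return to the original time unit, and consider the heat equation in the electrosurgical model of [3]:
$$\partial_tz=a\,\partial_\xi^2z+q(\xi)w(t),\qquad q=\epsilon^{-1}\mathbf 1_{[0,\epsilon]},\qquad0<\xi<1.$$
We impose $\partial_\xi z(t,0)=0$ and $z(t,1)=0$. The tissue at distance at least $d$ from the source is to be protected, where $0<d<1-\epsilon$. By the maximum principle, the largest deviation in this region is that of $y(t)=z(t,\epsilon+d)$.

With $\mu=\sqrt{s/a}$, the transfer function is
$$G(s)=\frac{\sinh(\epsilon\mu)\sinh((1-\epsilon-d)\mu)}{\epsilon s\cosh\mu}\sim\frac{\exp(-d\mu)}{2\epsilon s}.$$
Assumption 1 holds with $\psi(\omega)=d\sqrt{\omega/(2a)}$ and any $0<\lambda<a\pi^2/4$. Here $I(L)=4aL^3/(3\pi d^2)$. For every scenario satisfying Assumption 2 with $p\ne0$, Theorem 1 gives the optimal deviation
$$\delta_h=\exp\left(-(1+o(1))\Big(\frac{3\pi\kappa(p,K)\,d^2}{4ah}\Big)^{1/3}\right). \tag{18}$$
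Equivalently, a margin $\delta$ tolerates the latency
$$h\sim\frac{3\pi\kappa(p,K)\,d^2}{4a\log^3(1/\delta)}.$$

For comparison, suppose that $P$ is identified and inverted perfectly at time $t_0+h$, so that $w=v$ from then on. The heat delivered in error during the latency still reaches the protected tissue, and causes a deviation of $(h+o(h))|p|\max_tk(t)$. Exact inversion thus needs a latency proportional to $\delta$.

As an example, take $U=[0,10]$, $v=1$, and a fault $Pu=2u$ that doubles the delivered power. Then $p=1$ and $K=[-1,19]$, so Theorem 2(a) gives $\kappa\ge1/2$. The test function $J_1(\tau|\mathbf x|)/|\mathbf x|$ gives
$$\Lambda(\tau)\ge1-J_0(\tau)^2-J_1(\tau)^2,$$
which exceeds $1/2$ at $\tau=1.7$. Theorem 2(b) then gives $\kappa<2.89$. The coefficient of $(d^2/(ah))^{1/3}$ in (18) therefore lies between $1.05$ and $1.90$. By Proposition 1, no scheme improves on (18) in the worst case over the fault time.

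## V. Conclusion

We have found the sharp exponent with which an unknown CDM can be hidden, under small latency and exact measurements, for plants satisfying Assumption 1. The tolerable latency is the ratio of a spectral gap index of the fault to a Bode-type integral of the plant. One scheme attains it for all admissible faults, so not knowing the CDM has no cost at leading order in the exponent. The corresponding limits under measurement noise, repeated faults and general nonlinear drift are not addressed here.
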